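# Tight lower bounds for local approximation of relaxed max-min linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-min LP with at most $\Delta_I$ variables per constraint and $\Delta_K$ per objective can be approximated locally within any ratio above $\alpha^*=\Delta_I(1-1/\Delta_K)$, with a horizon independent of the number $\Delta$ of rows per variable. For fixed $\Delta_I$ and $\Delta_K$, we construct instances on which horizon $o(\log\Delta/\log\log\Delta)$ does not suffice to beat $\alpha^*$ for even a constant fraction of the objectives. We then replace the minimum by the power mean of order $-p$, $p\ge1$, and determine the optimal horizon up to a constant factor for every fixed ratio $\alpha>1$ other than $\alpha^*$. The bound decreases with $p$ above $\alpha^*$ and increases with $p$ below it.

## 1 Introduction

Given nonnegative matrices $A$ and $C$, a *max-min linear program* asks us to

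$$\text{maximise }\ \min_{k\in K}\mathbf c_k\mathbf x\qquad\text{subject to }\ A\mathbf x\le\mathbf 1,\quad \mathbf x\ge\mathbf 0 .$$

A constraint $\mathbf a_i\mathbf x\le 1$ involves at most $\Delta_I$ variables, and an objective $\omega_k(\mathbf x)=\mathbf c_k\mathbf x$ involves at most $\Delta_K$. We treat $\Delta_I,\Delta_K\ge2$ as constants. A variable occurs in at most $\Delta$ rows, and $\Delta$ may be large. We denote the optimum by $\omega^*$ and put $\alpha^*=\Delta_I(1-1/\Delta_K)$.

In a *local algorithm*, each variable is set by an agent that sees the instance only up to some distance, the *horizon*. We ask what such algorithms can do when the minimum is relaxed in one of two ways.

First, we may give up on a fraction of the objectives in the hope of serving the others better. Second, we may maximise the *$p$-mean*

$$M_p(\mathbf x)=\Bigl(\frac1{|K|}\sum_{k\in K}\omega_k(\mathbf x)^{-p}\Bigr)^{-1/p},\qquad p\ge1,$$

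taken to be $0$ if some objective is $0$. This function is concave. It is the harmonic mean for $p=1$ and tends to the minimum as $p\to\infty$. Maximising it is the fairness criterion of Mo and Walrand [13] with parameter $p+1$.

### 1.1 Prior work

The *safe algorithm* [14] sets $x_v=\min_i 1/(\Delta_Ia_{iv})$ and has ratio $\Delta_I$, for the minimum and for every $M_p$. For the minimum, the best local ratio is known.

**Theorem 1** (Floréen et al. [7, 8, 9]). *For every $\alpha>\alpha^*$, max-min LPs have a local $\alpha$-approximation algorithm whose horizon is independent of $\Delta$. No constant horizon gives the ratio $\alpha^*$, even for $\Delta=2$.*

The proof of the negative part exhibits one poorly served objective in a large tree. It leaves open whether nearly all objectives could be served nearly optimally.

Kuhn, Moscibroda and Wattenhofer [11] proved lower bounds of order $\log\Delta/\log\log\Delta$ for vertex cover and matching; see also [4]. Matching algorithms are known for constant-factor vertex cover in graphs [2] and in hypergraphs of bounded rank [3]. These results concern linear objectives.

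Distributed algorithms for fair packing [5, 12] allow dense constraints and have one variable per objective. Their bounds depend on the size of the instance and on the coefficients, and they grow with the fairness parameter.

### 1.2 Contribution

Our first result shows that the ratio of Theorem 1 cannot be improved for even one objective in a hundred.

**Theorem 2.** *For every $0<\delta<1$ there is a $c>0$ such that the following holds for all sufficiently large $\Delta$. There is a max-min LP with $0/1$ coefficients on which, with random identifiers, every algorithm of horizon at most $c\log\Delta/\log\log\Delta$ achieves $\omega_k>\omega^*/\alpha^*$ for at most a $\delta$ fraction of the objectives in expectation.*

The construction yields tight bounds for both relaxations. Let

$$L(p,\Delta)=p+\frac{\log\Delta}{\log\bigl(2+(\log\Delta)/p\bigr)} .$$

**Theorem 3.** *Fix $1<\alpha<\alpha^*$. For $\Delta\ge2$ and $0<\delta\le1/2$, the least horizon that guarantees $\omega_k\ge\omega^*/\alpha$ for all but a $\delta$ fraction of the objectives is $\Theta(L(\log(1/\delta),\Delta))$.*

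**Theorem 4.** *Fix $\alpha$. For $\Delta\ge2$ and $p\ge1$, the least horizon of an $\alpha$-approximation algorithm for $M_p$ is*

$$\Theta\bigl(L(p,\Delta)\bigr)\ \text{ if }1<\alpha<\alpha^*,\qquad\quad \Theta\Bigl(1+\frac{\log\Delta}{p+\log\log\Delta}\Bigr)\ \text{ if }\alpha^*<\alpha<\Delta_I .$$

Thus the algorithmic part of Theorem 1 extends to no fixed finite $p$: with a horizon independent of $\Delta$, the safe algorithm is optimal. It extends precisely to $p=\Omega(\log\Delta)$. In particular, the approximation scheme of [8] for $\Delta_I=\Delta_K=2$ gives way to a tight ratio of $2$ for every fixed $p$.

We do not determine the horizon for $M_p$ at $\alpha=\alpha^*$.

### 1.3 Definitions

We use the model of [8]. The network is a finite bipartite graph with *agents* $V$ on one side and *rows* on the other. The rows are the *constraints* $I$ and the *objectives* $K$. Edges correspond to positive coefficients $a_{iv}$ and $c_{kv}$. We write $V_i$ and $V_k$ for the agents of a row, and $I_v$ and $K_v$ for the constraints and objectives of an agent. All these sets are nonempty, and $|I_v|+|K_v|\le\Delta$.

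Each node knows its type, its unique identifier, the identifiers of its neighbours and, if it is an agent, its coefficients. An algorithm has *horizon* $D$, a positive integer, if $x_v$ depends only on the inputs within distance $D$ of $v$. The algorithm may depend on $\Delta_I,\Delta_K,\Delta,\alpha,p$ and $\delta$. Messages and local computation are unrestricted.

The output must always be feasible, and guarantees must hold for every assignment of identifiers. Our algorithms are deterministic. Our lower bounds also hold with shared randomness, knowledge of the number of nodes, and guarantees in expectation.

We write $\log$ for the binary logarithm. Hidden constants may depend on $\Delta_I$, $\Delta_K$, $\alpha$ and the accuracy parameters $\epsilon$, $\theta$, $R$ introduced below.

### 1.4 Overview of the proofs

In §2 we build an instance whose good solutions switch off a set of *hubs*. Hubs would be betrayed by their high degree, so we raise all degrees to a common value with the help of a new layer of hubs, and repeat. An algorithm can unmask only one layer in every two steps.

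The degree hierarchy follows the idea of [11]. Equalising iterated degrees and then lifting to high girth is close to Kapralov et al. [10]. Here we must also keep every objective well served, including those of the hubs, and control the share of each layer. The lower bounds follow in §3.

In §4 we give an approximation scheme for $M_p$. In §5 we give a faster algorithm for ratios above $\alpha^*$: it chooses a demand for each objective and then runs a version of the recursion of [8]. The upper bounds are assembled in §6.

## 2 A layered instance

This section proves the following lemma. Identifiers are assigned by a uniformly random permutation.

**Lemma 5.** *For every $0<\theta<1$ there is a constant $\lambda$ as follows. For all integers $D\ge1$ and $\beta\ge2$ there is a $0/1$ instance with agent degrees at most $\beta^{\lambda D}$ and a set $K_0\subseteq K$ with $|K_0|\ge e^{-3D/\beta}|K|$ such that*

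1. *some feasible solution has $\omega_k=\Delta_K$ on $K_0$ and $\omega_k=\Delta_K-1$ elsewhere;*
2. *for every algorithm of horizon $D$ and every $k\in K_0$,*
$$\mathbb E\,\omega_k\le\Delta_K/\Delta_I\qquad\text{and}\qquad\Pr[\omega_k>\Delta_K/\Delta_I]\le\theta .$$

Call a cycle *short* if it has at most $2D+2$ edges. Two parallel edges count as a cycle. We need a quantitative form of a theorem of Erdős and Hajnal [6].

**Lemma 6.** *There is a $\Delta_I$-uniform hypergraph $\mathcal H$ with $N\le2^{O(D)}$ vertices and $N'\le2^{O(D)}$ hyperedges whose incidence graph has no short cycle, and in which every set of at least $\theta N/\Delta_K$ vertices contains a hyperedge.*

*Proof.* By the deletion method; see Appendix A.1. ∎

### 2.1 Layers

Let $r=D+2$, $n_0=N\beta^r$, and $n_j=N\beta^{r-j}(\beta+1)^{j-1}$ for $1\le j\le r$. Then

$$n_0+\dots+n_{j-1}=\beta n_j. \tag{1}$$

*Layer* $j$ consists of $n_j$ objectives, each with $\Delta_K$ agents of its own. For $j\ge1$, one agent of each objective is a *hub*. All other agents are *plain*.

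Let $H_j$ and $P_j$ be the hubs and the plain agents of layer $j$. We call these sets *classes*. Let $K_0$ be the objectives of layer $0$. Their share is $(1+1/\beta)^{-r}\ge e^{-3D/\beta}$.

### 2.2 Constraints

For the moment we allow parallel edges. The *load* of an agent is its number of edges to constraints. Put

$$s_1=\Delta_INN'\beta^r(\beta+1)^r,\qquad s_{j+1}=\Delta_I\Delta_K\beta\,s_j .$$

*Step $0$.* Split $H_1$ into groups of size $N$ and place a copy of $\mathcal H$ on each group, with the hyperedges as constraints. Add constraints with $\Delta_I$ edges into $H_1$ until every load in $H_1$ equals $s_1$. This is possible because $s_1\ge N'$ and $\Delta_I$ divides $s_1$. The constraints of this step are *internal*, and we assign them *level* $1$.

*Step $j$, for $j=1,\dots,r$.* Each agent in layers $0,\dots,j-1$ becomes the *owner* of as many new constraints of level $j$ as it needs to reach load $s_j$. Each new constraint has one edge to its owner and $\Delta_I-1$ edges into $H_j$. For each class of owners separately, the latter edges are spread evenly over $H_j$.

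Finally, each agent $v\in P_r$ receives the constraint $x_v\le1$.

**Lemma 7.** *The steps can be carried out. After step $j$, the load is constant on each class and at most $s_{j+1}$, and the total load of each class is divisible by $s_1$.*

*Proof.* This holds after step $0$. In step $j$, a class $X$ of owners receives a number of constraints equal to $s_j|X|$ minus its previous total load. This is a nonnegative multiple of $s_1$, and hence of $|H_j|=n_j$. So the even spread exists, and the total load of $H_j$ is divisible by $s_1$.

By (1), the step creates at most $s_j\Delta_K\beta n_j$ constraints. Each agent of $H_j$ therefore has load at most $s_1+(\Delta_I-1)\Delta_K\beta s_j\le s_{j+1}$. ∎

All agent degrees are thus at most $s_{r+1}+1\le\beta^{O(D)}$. A constraint contains at most one plain agent. Giving the value $1$ to plain agents and $0$ to hubs yields the solution required in Lemma 5(1).

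Divide the rows into classes as well: objectives by layer, and owned constraints by level and class of the owner. The internal constraints and the singleton constraints form two more classes. The resulting partition is *equitable*: the number of edges from a node to a class depends only on the class of the node.

### 2.3 Removing short cycles

Let $E_0$ consist of the edges of the copies of $\mathcal H$. Free groups are residually finite. Hence there are a finite group $\Gamma$ and elements $h_e\in\Gamma$, $e\notin E_0$, such that no nonempty reduced word of length at most $2D+2$ in the symbols $h_e^{\pm1}$ evaluates to $1$. Put $h_e=1$ for $e\in E_0$.

Replace each node $u$ by the nodes $(u,h)$, $h\in\Gamma$. Replace an edge $e$ between an agent $v$ and a row $u$ by the edges $\{(v,h),(u,hh_e)\}$. Call the result $\mathcal G$ and set all its coefficients to $1$.

The graph $\mathcal G$ inherits the degrees, the equitable partition, the share of $K_0$ and the solution above. Its class $H_1$ is still partitioned into copies of $\mathcal H$.

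**Lemma 8.** *The graph $\mathcal G$ has no short cycle. In particular, it is simple.*

*Proof.* A short cycle projects to a closed non-backtracking walk. No nonempty closed subwalk lies within $E_0$, since $E_0$ has no short cycle. So the walk uses an edge outside $E_0$. For the same reason, two successive uses of edges outside $E_0$ never traverse one edge in opposite directions. These edges therefore spell a nonempty reduced word that evaluates to $1$, a contradiction. ∎

### 2.4 Local views

**Lemma 9.** *The balls of radius $D+1$ around the agents of layers $0$ and $1$ are isomorphic as rooted trees with typed nodes.*

*Proof.* We use colour refinement, cf. [1]. Let $\chi_0(u)$ be the type of $u$. Let $\chi_{t+1}(u)$ consist of the type of $u$ and the multiset of the $\chi_t$-colours of its neighbours. By induction, $\chi_{t+1}$ determines $\chi_t$, and each $\chi_t$ is constant on every class.

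All agents of layers at most $r-1$ have one objective and $s_r$ constraints, so they agree in $\chi_1$.

Suppose that the agents of layers at most $j$ agree in $\chi_t$, where $2\le j\le r-1$. Then $\chi_{t+1}$ is constant on each of the following sets:

* the objectives of layers at most $j$;
* the constraints of levels at most $j$;
* for each $\ell>j$, the constraints of level $\ell$ whose owner lies in a layer at most $j$.

An agent of a layer at most $j-1$ has one neighbour in the first set and $s_j$ in the second. It owns $s_\ell-s_{\ell-1}$ constraints of each level $\ell>j$, and it has no other neighbours. So the agents of layers at most $j-1$ agree in $\chi_{t+2}$.

After $r-2=D$ such steps, the agents of layers $0$ and $1$ agree in $\chi_{2D+1}$, and hence in $\chi_{D+1}$. Their balls are trees by Lemma 8, and equal colours give isomorphic trees; see Appendix A.2. ∎

*Proof of Lemma 5.* Only part 2 remains. By Lemma 9, the outputs $x_v$ of all agents in layers $0$ and $1$ have the same distribution. Taking expectations in an internal constraint gives $\mathbb E\,x_v\le1/\Delta_I$.

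In a copy of $\mathcal H$, the agents with $x_v>1/\Delta_I$ cannot contain a hyperedge, so there are fewer than $\theta N/\Delta_K$ of them. Hence $\Pr[x_v>1/\Delta_I]\le\theta/\Delta_K$. Now sum both bounds over the agents of $k\in K_0$. ∎

## 3 Lower bounds

For small degrees we also use the tree from [7].

**Lemma 10.** *For every $D\ge1$ there is an instance with $\Delta=2$, $|K|\le2^{O(D)}$ and $\omega^*\ge\Delta_K-1$, and an objective $k_0$ such that every algorithm of horizon $D$ has $\mathbb E\,\omega_{k_0}\le\Delta_K/\Delta_I$.*

*Proof.* Take the infinite tree in which constraints have degree $\Delta_I$, objectives have degree $\Delta_K$, and each agent has one neighbour of each kind. Root it at an objective $k_0$ and cut it at depth $4D+6$, where the nodes are constraints. Use unit coefficients.

Setting $x_v=1$ exactly for the children of objectives shows $\omega^*\ge\Delta_K-1$. The agents at depths $1$ and $3$ have isomorphic balls of radius $D+1$, and hence equal expected outputs. A constraint at depth $2$ bounds this common value by $1/\Delta_I$. ∎

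In both Lemma 5 and Lemma 10 we have

$$\Delta_K/\Delta_I\le\omega^*/\alpha^*. \tag{2}$$

### 3.1 Proof of Theorem 2

Apply Lemma 5 with $\theta=\delta/2$ and $\beta=\lceil6D/\delta\rceil$. At most a $\delta/2$ fraction of the objectives lies outside $K_0$. By (2), each objective in $K_0$ exceeds $\omega^*/\alpha^*$ with probability at most $\delta/2$. Finally, $\beta^{\lambda D}\le\Delta$ holds for $D=\lfloor c\log\Delta/\log\log\Delta\rfloor$ when $c$ is small and $\Delta$ is large. ∎

### 3.2 Ratios below $\alpha^*$

Let $\alpha<\alpha^*$. We show that an algorithm of horizon $D$ as in Theorem 3 or Theorem 4 satisfies

$$p=O(D)\qquad\text{and}\qquad\log\Delta=O\bigl(D\log(2+D/p)\bigr), \tag{3}$$

where $p=\log(1/\delta)$ in the case of Theorem 3. This implies $D=\Omega(L(p,\Delta))$: either $D\ge\log\Delta$, or we may replace $D$ by $\log\Delta$ inside the logarithm.

*Theorem 3.* In Lemma 10, Markov's inequality and (2) give $\Pr[\omega_{k_0}<\omega^*/\alpha]\ge1-\alpha/\alpha^*$. So $\delta\ge2^{-O(D)}$, which is the first part of (3).

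Next apply Lemma 5 with $\theta=1/10$ and $\beta=2+\lceil30D/p\rceil$. The expected fraction of objectives below $\omega^*/\alpha$ would be at least $0.9\,e^{-p/10}>2^{-p}=\delta$. This instance must therefore exceed the degree bound. Thus $\beta^{\lambda D}>\Delta$, which is the second part of (3).

*Theorem 4.* By concavity,

$$\mathbb E\,M_p(\mathbf x)\le M_p(\mathbb E\,\mathbf x)\le\frac{\Delta_K}{\Delta_I}\Bigl(\frac{|K|}{|K_0|}\Bigr)^{1/p}. \tag{4}$$

This holds in Lemma 5, and in Lemma 10 with $K_0=\{k_0\}$. The optimum of $M_p$ is at least $\omega^*$, so Lemma 10 gives $\alpha\ge\alpha^*2^{-O(D/p)}$. Hence $p=O(D)$.

Choose $\epsilon>0$ with $\alpha^*e^{-\epsilon}>\alpha$, and apply Lemma 5 with $\theta=1/2$ and $\beta=2+\lceil3D/(\epsilon p)\rceil$. By (4), the ratio on this instance would be at least $\alpha^*e^{-\epsilon}$. Again $\beta^{\lambda D}>\Delta$, and (3) follows.

### 3.3 Ratios below $\Delta_I$

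Let $\alpha<\Delta_I$ and choose $0<\epsilon<1$ with $\Delta_Ie^{-2\epsilon}>\alpha$. Apply Lemma 5 with $\theta=1/2$ and $\beta=\lceil3D2^p/\epsilon\rceil$.

At most an $\epsilon2^{-p}$ fraction of the objectives lies outside $K_0$. Since $\Delta_K-1\ge\Delta_K/2$, the solution of Lemma 5(1) has $M_p^{-p}\le(1+\epsilon)\Delta_K^{-p}$. So the optimum is at least $e^{-\epsilon}\Delta_K$. By (4), the algorithm achieves at most $e^{\epsilon}\Delta_K/\Delta_I$.

An $\alpha$-approximation therefore needs $\beta^{\lambda D}>\Delta$, that is, $\log\Delta=O(D(p+\log D))$. Either $D\ge\log\Delta$ or $\log D\le\log\log\Delta$. In both cases

$$D=\Omega\Bigl(1+\frac{\log\Delta}{p+\log\log\Delta}\Bigr).$$

This completes the lower bounds.

## 4 An approximation scheme for the $p$-mean

Scale each variable so that $\max_{i\in I_v}a_{iv}=1$. Feasible solutions then lie in $[0,1]^V$, and $\mathbf 1/\Delta_I$ is feasible. Fix $0<\epsilon\le1/2$ and put

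$$f=\max(\Delta_I,\Delta_K),\qquad\sigma=\epsilon/\Delta_I,\qquad C_k=\sum_{v\in V_k}c_{kv},\qquad\Phi(\mathbf x)=\sum_{k\in K}\omega_k(\mathbf x)^{-p}.$$

Let $\mathbf x^*$ maximise $M_p$. The vector $\mathbf x^\circ=(1-\epsilon)\mathbf x^*+\sigma\mathbf 1$ is feasible and lies in $[\sigma,1]^V$. With $\Phi^\circ=\Phi(\mathbf x^\circ)$ we have

$$\sum_kC_k^{-p}\le\Phi^\circ\le e^{2\epsilon p}\,\Phi(\mathbf x^*). \tag{5}$$

**Lemma 11.** *For every $\kappa\ge2$, the ratio $e^{13\epsilon}$ for $M_p$ can be achieved with horizon $O(\kappa p+\log_\kappa\Delta)$.*

The agents run online gradient descent [16]. Their step sizes are scaled by the adjacent row weights, in the spirit of [15]. The constraints raise their weights at two speeds, as in [3].

### 4.1 The algorithm

Let $\gamma=\epsilon/f$, $\eta=\gamma^2\sigma^2$, $B=4f\epsilon^{-2}\sigma^{-p}$ and $w_v=\sum_{k\in K_v}C_k^{-p}$. There are $T$ phases, where $T$ is a sufficiently large constant times $\kappa p+\log_\kappa\Delta$, rounded up.

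Initially all agents are *active* and $\mathbf x^1=\sigma\mathbf 1$. In phase $t$, a row $e$ has *weight* $y_e^t=b_e^t+\sum_{s<t}z_e^s$, where

$$b_k^t=C_k^{-p},\qquad b_i^t=\frac{\min\{w_v: v\in V_i\text{ is active}\}}{f\Delta}.$$

If $i$ has no active agent, $b_i^t$ keeps its previous value. Weights never decrease. Let $Y_v^t\ge w_v$ be the total weight of the rows adjacent to $v$. Phase $t$ proceeds as follows.

1. A constraint is *violated* if $\mathbf a_i\mathbf x^t>1+2\epsilon$. An active agent $v$ is *busy* if its violated constraints have total weight above $\eta Y_v^t/(2\kappa)$.
2. A violated constraint with a busy agent is *slow* and sets $z_i^t=\eta y_i^t/2$. Any other violated constraint is *fast* and sets $z_i^t=\kappa y_i^t$. The remaining constraints set $z_i^t=0$.
3. An objective whose agents are all active sets $z_k^t=\min\{\omega_k(\mathbf x^t)^{-p}/T,\ \eta y_k^t/2\}$. The other objectives set $z_k^t=0$.
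4. Each agent forms
$$G_v^t=\sum_{i\in I_v}z_i^ta_{iv}-\sum_{k\in K_v}z_k^t\,\frac{c_{kv}}{\omega_k(\mathbf x^t)} .$$
An active agent with $Y_v^t>Bw_v$ *retires*: from then on it is inactive and has the value $\sigma$. Any other active agent takes as $x_v^{t+1}$ the point of $[\sigma,1]$ nearest to $x_v^t-G_v^t/(\gamma Y_v^t)$.

The output is $\bar{\mathbf x}/(1+3\epsilon)$, where $\bar{\mathbf x}=\frac1T\sum_{t=1}^T\mathbf x^t$. The horizon is $O(T)$.

### 4.2 Feasibility

**Lemma 12.** *Every constraint satisfies $\mathbf a_i\bar{\mathbf x}\le1+3\epsilon$.*

*Proof.* We count the phases in which $i$ is violated. In such a phase $i$ has an active agent, since $\Delta_I\sigma\le1$. Discard the at most $f$ phases in which an agent of $i$ retires. In the other phases, $w_v\le Y_v^t\le Bw_v$ for every active $v\in V_i$.

If $i$ is slow, some $v\in V_i$ is busy. All violated constraints of $v$ are then slow, so $Y_v$ grows by a factor of at least $1+\eta^2/(4\kappa)$. This happens $O(\kappa\log B)=O(\kappa p)$ times for each $v$.

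If $i$ is fast, $y_i$ grows by a factor of at least $1+\kappa$. While the set of active agents of $i$ is unchanged, its member $v$ of least $w_v$ satisfies $w_v/(f\Delta)\le y_i^t\le Bw_v$. There are at most $f$ such periods, so $i$ is fast at most $f(1+\log_\kappa(Bf\Delta))$ times.

By the choice of $T$, the constraint is violated in at most $\epsilon T/f$ phases. Since $\mathbf a_i\mathbf x^t\le f$ always holds, the claim follows. ∎

### 4.3 Approximation ratio

Let $Z_I=\sum_{i,t}z_i^t$ and $Z_K=\sum_{k,t}z_k^t$. Put $W_e=\max_tb_e^t+\sum_tz_e^t$ and $W=\sum_eW_e$. Let $W_v$ be the sum of $W_e$ over the rows adjacent to $v$, so that $\sum_vW_v\le fW$. We have $\sum_i\max_tb_i^t\le\sum_vw_v/f\le\sum_kC_k^{-p}$, and (5) gives

$$W\le Z_I+Z_K+2\Phi^\circ. \tag{6}$$

**Lemma 13.** *Every agent satisfies $\sum_tG_v^t(x_v^t-x_v^\circ)\le\gamma W_v$.*

*Proof.* Let $v$ be active in phase $t$, and let $z_v^t$ be the sum of $z_e^t$ over its rows. Objectives and slow constraints contribute at most $\eta Y_v^t/2$. Fast constraints occur only if $v$ is not busy, so they also contribute at most $\eta Y_v^t/2$. Thus $z_v^t\le\eta Y_v^t$. Moreover $|G_v^t|\le z_v^t/\sigma$, since $a_{iv}\le1$ and $\omega_k(\mathbf x^t)\ge\sigma c_{kv}$.

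Put $u_t=(x_v^t-x_v^\circ)^2\le1$. If $v$ retires in phase $t$, define $u_{t+1}$ as if it had made its gradient step. Projection onto $[\sigma,1]$ does not increase the distance to $x_v^\circ$, so

$$G_v^t(x_v^t-x_v^\circ)\le\frac{\gamma Y_v^t}2(u_t-u_{t+1})+\frac{(G_v^t)^2}{2\gamma Y_v^t}\le\frac{\gamma Y_v^t}2(u_t-u_{t+1})+\frac\gamma2z_v^t .$$

Sum over the active phases. As $Y_v^t$ is nondecreasing and at most $W_v$, each of the two terms sums to at most $\gamma W_v/2$.

After retirement we have $G_v^t\ge0$ and $x_v^t=\sigma\le x_v^\circ$, so the remaining summands are nonpositive. ∎

**Lemma 14.** *We have $Z_K\le e^{3\epsilon p}\Phi^\circ$ and $W\le(4/\epsilon)e^{3\epsilon p}\Phi^\circ$.*

*Proof.* Summing Lemma 13 over the agents and regrouping by rows gives

$$\sum_{i,t}z_i^t\,\mathbf a_i(\mathbf x^t-\mathbf x^\circ)+\sum_{k,t}z_k^t\Bigl(\frac{\omega_k(\mathbf x^\circ)}{\omega_k(\mathbf x^t)}-1\Bigr)\le\epsilon W .$$

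Only violated constraints contribute to the first sum, so it is at least $2\epsilon Z_I$. If $z_k^t>0$, then step 3 gives

$$\frac{\omega_k(\mathbf x^\circ)}{\omega_k(\mathbf x^t)}-1\ge\ln\frac{\omega_k(\mathbf x^\circ)}{\omega_k(\mathbf x^t)}\ge\frac1p\ln\frac{z_k^t}{\omega_k(\mathbf x^\circ)^{-p}/T}.$$

By the log-sum inequality, the second sum is at least $(Z_K/p)\ln(Z_K/\Phi^\circ)$. With (6) we obtain

$$\epsilon Z_I+\frac{Z_K}p\ln\frac{Z_K}{\Phi^\circ}\le\epsilon Z_K+2\epsilon\Phi^\circ .$$

If $Z_K\ge\Phi^\circ$, the right side is at most $3\epsilon Z_K$. This proves the first claim.

The logarithmic term is at least $-\Phi^\circ$, so $Z_I\le Z_K+(2+1/\epsilon)\Phi^\circ$. Now (6) gives $W\le(6+1/\epsilon)e^{3\epsilon p}\Phi^\circ$, which proves the second claim. ∎

*Proof of Lemma 11.* Every objective has $\omega_k(\bar{\mathbf x})\ge\sigma C_k$, and every agent that retires has $w_v<W_v/B$. The objectives with such an agent therefore contribute at most

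$$\sigma^{-p}fW/B\le\epsilon\,e^{3\epsilon p}\Phi^\circ$$

to $\Phi(\bar{\mathbf x})$.

Consider any other objective $k$, and let $U$ be the set of phases with $z_k^t=\omega_k(\mathbf x^t)^{-p}/T$. Each phase outside $U$ multiplies $y_k$ by $1+\eta/2$, while $y_k$ stays between $C_k^{-p}$ and $(1+\sigma^{-p})C_k^{-p}$. So there are $O(p)$ such phases, and $|U|\ge(1-\epsilon)T$ by the choice of $T$. Jensen's inequality gives

$$\omega_k(\bar{\mathbf x})^{-p}\le\Bigl(\frac T{|U|}\Bigr)^{p}\frac1{|U|}\sum_{t\in U}\omega_k(\mathbf x^t)^{-p}\le(1-\epsilon)^{-p-1}\sum_tz_k^t .$$

Altogether $\Phi(\bar{\mathbf x})\le(e^{4\epsilon p}+\epsilon)e^{3\epsilon p}\Phi^\circ\le e^{8\epsilon p}\Phi^\circ$. The output is feasible by Lemma 12, and by (5) its ratio is at most $(1+3\epsilon)e^{10\epsilon}\le e^{13\epsilon}$. ∎

## 5 A faster algorithm above the threshold

We keep the scaling of §4 and the notation $f,\sigma,C_k,\Phi,\mathbf x^\circ$.

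**Lemma 15.** *For every $\alpha>\alpha^*$ there is a $p_0$ such that, for $p\ge p_0$, the ratio $\alpha$ for $M_p$ can be achieved with horizon $O(1+(\log\Delta)/p)$.*

### 5.1 Meeting consistent demands

Fix an integer $R\ge1$ and let $F=2f^{2R+1}$. A *patch* is a set of at most $F$ rows that, together with their agents, induce a connected graph. Demands $d_k>0$ are *consistent* if for every patch some $\mathbf x\in[0,1]^V$ satisfies its constraints and has $\omega_k(\mathbf x)\ge d_k$ for its objectives.

The next lemma adapts the algorithm of [8].

**Lemma 16.** *Given consistent demands, horizon $O(R)$ suffices to find a feasible $\mathbf x$ with $\omega_k(\mathbf x)\ge\frac R{R+1}\,d_k/\alpha^*$ for all $k$.*

*Proof.* Define $g_{v,0}^+=1$ and

$$g_{v,j}^-=\max\Bigl\{0,\ \max_{k\in K_v}c_{kv}^{-1}\Bigl(d_k-\sum_{w\in V_k\setminus\{v\}}c_{kw}g_{w,j}^+\Bigr)\Bigr\},$$

$$g_{v,j+1}^+=\min_{i\in I_v}a_{iv}^{-1}\Bigl(1-\sum_{w\in V_i\setminus\{v\}}a_{iw}g_{w,j}^-\Bigr).$$

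Let $j\le R$, and unwind the recursion by following one row that attains each maximum or minimum. Each of the bounds $x_v\ge g_{v,j}^-$ and $x_v\le g_{v,j}^+$ then follows, for $\mathbf x\in[0,1]^V$, from at most $F/2$ rows connected to $v$. Together these rows form a patch or the empty set. Consistency gives $0\le g_{v,j}^-\le g_{v,j}^+$.

The output is

$$\mathbf x=\frac1{\Delta_I(R+1)}\Bigl(\mathbf g_R^++\sum_{j<R}(\mathbf g_j^++\mathbf g_j^-)\Bigr).$$

For a constraint with $m$ agents, summing the recursion over its agents gives $\mathbf a_i\mathbf g_{j+1}^++(m-1)\mathbf a_i\mathbf g_j^-\le m$. Hence $\mathbf a_i(\mathbf g_{j+1}^++\mathbf g_j^-)\le\Delta_I$. For $m=1$ this uses $\mathbf a_i\mathbf g_j^-\le\mathbf a_i\mathbf g_j^+\le1$. Since also $\mathbf a_i\mathbf g_0^+\le\Delta_I$, the output is feasible.

For an objective with $m$ agents we get $\mathbf c_k\mathbf g_j^-+(m-1)\mathbf c_k\mathbf g_j^+\ge md_k$. Hence $\mathbf c_k(\mathbf g_j^-+\mathbf g_j^+)\ge d_k\Delta_K/(\Delta_K-1)$. For $m=1$ this uses $\mathbf g_j^+\ge\mathbf g_j^-$. Summing over $j<R$ completes the proof. ∎

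### 5.2 Choosing the demands

Let $J$ be the least integer with $\sigma(1+\epsilon)^J>1$, and put $\ell_{k,j}=\sigma C_k(1+\epsilon)^j$. A *claim* is a pair $(k,j)$ with $1\le j\le J$. It stands for the inequality $\omega_k\ge\ell_{k,j}$, and its *price* is $\ell_{k,j-1}^{-p}$.

Suppose that a patch cannot be satisfied with the demands $\ell_{k,j(k)}$, where $0\le j(k)\le J$. Then the claims $(k,j(k))$ with $j(k)\ge1$ form a *conflict*. A conflict has at most $F$ claims, and they lie within constant distance of each other. Each claim belongs to at most $\Lambda=\Delta^{O(1)}$ conflicts.

The vector $\mathbf x^\circ$ satisfies all constraints and all demands $\ell_{k,0}$. It therefore breaks a claim in every conflict. The claims that it breaks have total price at most $J(1+\epsilon)^p\Phi^\circ$.

We hit all conflicts by the usual multiplicative primal–dual method, cf. [11]. Let $\mu=(1+\epsilon)^p$. Give each conflict a *charge* equal to the least price of its claims divided by $\Lambda$. Then repeat two steps:

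1. *Reject* each claim whose conflicts have total charge at least its price.
2. Multiply by $\mu$ the charge of each conflict that has no rejected claim.

After $\lceil\log_\mu\Lambda\rceil+1=O(1+(\log\Delta)/p)$ repetitions, every conflict has a rejected claim.

The total charge at a claim never exceeds $\mu$ times its price. Since the claims broken by $\mathbf x^\circ$ meet every conflict, the sum of all charges is at most $\mu J(1+\epsilon)^p\Phi^\circ$. The total price of the rejected claims is at most $F$ times this sum.

*Proof of Lemma 15.* Set $d_k=\ell_{k,j-1}$, where $(k,j)$ is the lowest rejected claim of $k$. Such a claim exists because $\{(k,J)\}$ is a conflict.

The demands are consistent, since otherwise some conflict would have no rejected claim. They also satisfy $\sum_kd_k^{-p}\le FJ(1+\epsilon)^{2p}\Phi^\circ$. By Lemma 16 and (5), we obtain a ratio of at most

$$\alpha^*(1+1/R)\,e^{4\epsilon}\,(FJ)^{1/p}.$$

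Choose $R$ large, then $\epsilon$ small, then $p_0$ large. ∎

## 6 Completing the analysis

The lower bounds in Theorems 3 and 4 were proved in §3. It remains to match them.

*Theorem 4, $1<\alpha<\alpha^*$.* Put $u=(\log\Delta)/p$ and $\kappa=\sqrt{4+u}$. Then $\kappa=O(1+u/\log(2+u))$ and $\log\kappa\ge\frac12\log(2+u)$. So Lemma 11 achieves any fixed ratio above $1$ with horizon $O(L(p,\Delta))$.

*Theorem 4, $\alpha^*<\alpha<\Delta_I$.* If $p\ge\max(p_0,\log\log\Delta)$, use Lemma 15. Otherwise $p=O(1+\log\log\Delta)$, and Lemma 11 with $\kappa=\sqrt{4+\log\Delta}$ has horizon $O(1+\log\Delta/(1+\log\log\Delta))$. In both cases the horizon is $O(1+\log\Delta/(p+\log\log\Delta))$.

*Theorem 3.* Let $p=\max\{1,\,2\log(1/\delta)/\log\alpha\}$, and compute a $\sqrt\alpha$-approximation $\mathbf x$ of $M_p$ as in the first case. The horizon is $O(L(p,\Delta))=O(L(\log(1/\delta),\Delta))$. If a fraction $q$ of the objectives is below $\omega^*/\alpha$, then

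$$q\,(\omega^*/\alpha)^{-p}\le M_p(\mathbf x)^{-p}\le(\omega^*/\sqrt\alpha)^{-p}.$$

Hence $q\le\alpha^{-p/2}\le\delta$. ∎

## Appendix A

### A.1 Proof of Lemma 6

Write $m=\Delta_I$, $\rho=\theta/\Delta_K$, $Q=\lceil2(2/\rho)^m\rceil$ and $N=4(Qm^2)^{D+1}$. On $2N$ vertices, draw $2QN$ independent uniform $m$-tuples.

A fixed set of at least $\rho N$ vertices contains no tuple with probability at most $\exp(-2QN(\rho/2)^m)\le e^{-4N}$. There are at most $2^{2N}$ such sets. So with probability above $1/2$, each of them contains a tuple.

The expected number of cycles with $2\ell$ edges in the incidence multigraph is at most $(2QN)^\ell m^{2\ell}(2N)^{-\ell}=(Qm^2)^\ell$. The case $\ell=1$ accounts for repeated vertices in a tuple. The sum over $\ell\le D+1$ is at most $N/2$. So with probability at least $1/2$, there are at most $N$ short cycles.

Fix an outcome with both properties. Delete exactly $N$ vertices, including one from every short cycle, and delete the tuples that meet them. What remains is the required hypergraph. ∎

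### A.2 Equal colours give isomorphic trees

Suppose that $\chi_{D+1}(v)=\chi_{D+1}(v')$ and that both balls of radius $D+1$ are trees. We match their nodes from the roots downwards, so that matched nodes at depth $\ell$ agree in $\chi_{D+1-\ell}$.

Let $u$ and $u'$ be matched at depth $\ell\le D$. Their neighbours have the same multiset of $\chi_{D-\ell}$-colours. If $\ell\ge1$, their parents agree in $\chi_{D+2-\ell}$, and hence in $\chi_{D-\ell}$. So their children also have the same multiset of $\chi_{D-\ell}$-colours, and we match the children accordingly. The resulting bijection preserves edges and types. ∎
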